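# Quasi-Polynomial Time Learning of Constant-Depth Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a Sum-Product Network (SPN) takes linear time, but the methods used to fit one, including EM and Bayesian moment matching, are not known to approach the data distribution. The general learners that do have a guarantee take exponential time. We show that every SPN of constant depth can be learned in quasi-polynomial time. Given any complete and decomposable graph of size $s$ and depth $d$, and samples from an arbitrary distribution, our algorithm reaches Hellinger error $2\,\mathrm{OPT}+\varepsilon$ in time $\exp((d\log(s/\varepsilon))^{O(d^3)})$. Here $\mathrm{OPT}$ is the error of the best parameters for that graph. We assume no determinism, identifiability, separation or rank condition. The proof rests on three ideas: 1) a switching lemma for mixtures, from which we deduce that likelihood ratios of shallow SPNs have low degree; 2) a convex moment matching step that roughly locates every relevant product node; and 3) a dynamic program that passes linear subspaces up the network. A statistical query lower bound of $\exp(\Omega_d(\log^{d+1}s))$ shows that the form of the running time cannot be improved in that model. As an application, we approximate the Bayesian posterior predictive distribution of a long data stream under any prior.

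## 1 Introduction

Sum-Product Networks [19] are latent variable models in which marginal and conditional probabilities can be computed exactly in linear time. A small SPN can encode a mixture of exponentially many product distributions. This happens as soon as it has two product layers, and it makes learning difficult. Zhao and Gordon [26] showed that the posterior moments of the weights after one observation can nevertheless be computed in linear time on any directed acyclic graph (DAG). This makes each step of Bayesian moment matching [20] or assumed density filtering as cheap as a step of EM. It leaves open the question behind all of these methods: given the graph and a stream of data, can any efficient algorithm be guaranteed to learn the distribution?

Polynomially many samples suffice, as shown by Aden-Ali and Ashtiani [1] for trees and by Leland and Choi [12] for DAGs. The learner of [12] is efficient for deterministic networks, where the data reveal the latent variables. For other networks it runs a tournament among exponentially many candidates. Spectral methods learn latent tree models under rank conditions [2, 16], and without such conditions deep models encode noisy parities [11, 16]. An SPN with one product layer is a mixture of $k$ product distributions, for which the algorithms of Feldman, O'Donnell and Servedio [7] and of Chen and Moitra [5] take time $n^{\mathrm{poly}(k)}$. For general SPNs with two or more product layers, we know of no earlier subexponential algorithm.

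In this paper we give a quasi-polynomial algorithm for every constant depth (Theorem 2). It receives a graph of size $s$ and depth $d$ together with samples from any distribution $P$, and returns a distribution $M$ with
$$H(P,M)\le 2\min_{\mathbf w}H(P,P_{\mathbf w})+\varepsilon\qquad\text{in time}\qquad \exp\big((d\log(s/\varepsilon))^{O(d^3)}\big).$$
Here $H$ is the Hellinger distance and $P_{\mathbf w}$ is the network with parameters $\mathbf w$. Nodes may be shared, and different product nodes may split the variables in incompatible ways. The learner is improper: $M$ is a sum of squares of SPNs with signed weights, a type of model studied in [15, 21]. The number of samples is bounded by the running time.

The proof has three parts. 1) We show that the logarithm of a smoothed likelihood ratio, between a shallow SPN and any product distribution, has polylogarithmic degree. This is a counterpart for SPNs of the theorem of Linial, Mansour and Nisan [14] on Boolean circuits. 2) We show how to obtain, from a moment matching solution and a single data point, a rough approximation of a product node. We call it an *anchor*. 3) We combine the two to build, for each node, a small linear space that nearly contains the square root of its distribution.

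## 2 Preliminaries

Logarithms are natural. For functions on a finite set, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\|f\|_1=\sum_x|f(x)|$, and $\|F\|_R^2=\mathbb E_RF^2$. We put $H(P,Q)=\|\sqrt P-\sqrt Q\|$, so that
$$d_{\mathrm{TV}}(P,Q)^2\le H(P,Q)^2=2-2\langle\sqrt P,\sqrt Q\rangle\le \mathrm{KL}(P\|Q).$$
Taking marginals does not decrease the *affinity* $\langle\sqrt P,\sqrt Q\rangle$. Unsubscripted $O(\cdot)$ hides absolute constants, and running times count arithmetic operations.

### 2.1 Sum-Product Networks

An SPN is a rooted DAG whose leaves are univariate distributions. The *scope* of a node is the set of variables below it. A sum node takes a convex combination of children with equal scopes (completeness). A product node multiplies children with disjoint scopes (decomposability). Thus each node $v$ computes a distribution $R_v$ on its scope.

The parameters $\mathbf w$ consist of the weights and the leaf distributions, and zeros are allowed. The *height* of a node is the largest number of product nodes on a path from it to a leaf, and the *depth* is the height of the root. Throughout, $s\ge2$ bounds both the number of nodes plus edges and the domain size of each variable.

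Let $\mathcal F_h$ be the set of nonnegative multiples of distributions computed by SPNs of size at most $s$ and depth at most $h$, with any graph and on any set of variables. This set is closed under fixing variables: substitute the values, delete the constant nodes, and renormalize from the bottom up [18].

### 2.2 Low-Degree Functions and Random Cubes

Partition the variables into *blocks*, and let $R=\bigotimes_aR_a$ be a product distribution over the blocks. Every function has an orthogonal (Efron–Stein) decomposition $F=\sum_JF_J$ in $L^2(R)$, indexed by sets of blocks [17, Ch. 8]. Its *tail* is
$$\tau^R_t(F)=\Big(\sum_{|J|>t}\|F_J\|_R^2\Big)^{1/2}.$$
This is the distance from $F$ to the span of the functions of at most $t$ blocks. We omit $R$ when it is uniform on a Boolean cube.

Let $\pi$ be a possibly random map from blocks to $\{0,\dots,m\}$, and independently draw $x,y\sim R$. For $\beta\in\{\pm1\}^m$, form the hybrid point that uses $y_a$ if $\pi(a)\ne0$ and $\beta_{\pi(a)}=-1$, and uses $x_a$ otherwise. The *random cube* $F^\square(\beta)$ is the value of $F$ at this point. Given $\pi$, the expectation of $F^\square(\beta)F^\square(\beta')$ is the sum of $\|F_J\|_R^2$ over those $J$ for which $\beta$ and $\beta'$ agree on $\pi(J)\setminus\{0\}$. Taking Fourier transforms gives
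$$\mathbb E\,\tau_t(F^\square)^2=\sum_J\|F_J\|_R^2\,\Pr[|I_J|>t],\tag{1}$$
where $I_J$ is a uniformly random subset of $\pi(J)\setminus\{0\}$. In the *full* cube, where each block has its own coordinate, this yields
$$\tfrac12\tau^R_{2t}(F)^2\le\mathbb E\,\tau_t(F^\square)^2\le\tau^R_t(F)^2.\tag{2}$$

The symbol $\varphi$ denotes either of the functions $\log(1+y)$ and $(1+y)^{-1/2}$ on $y\ge0$. Both are 1-Lipschitz in $\log(1+y)$, so
$$|\varphi(y)-\varphi(y')|\le\min\{|y-y'|,\ |y-y'|^{1/2},\ |\log(y/y')|\},\qquad |\varphi(y)-\varphi(0)|^2\le16\sqrt y.\tag{3}$$

We use the following published results.

**Fact 1** (Tal [23]). An AND/OR circuit of depth three and size $S$ is within $\delta$, in $L^2$ of the uniform distribution, of a polynomial of degree $O(\log^2S\cdot\log(2/\delta))$.

**Fact 2** (Markov, Chebyshev, Bernstein; see [6]).

- (a) A polynomial $p$ of degree $D$ satisfies $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$.
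- (b) It also satisfies $|p(y)|\le(2|y|)^D\max_{[-1,1]}|p|$ for $|y|\ge1$.
- (c) Suppose a function is analytic and bounded by $K$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Then on $[-1,1]$ it is within $2K\rho^{-D}/(\rho-1)$ of a polynomial of degree $D$.

## 3 Quasi-Polynomial Time Agnostic Learning

### 3.1 The Hardness of Learning

We first determine what running time can be hoped for, by keeping track of depth in the classical parity construction [10, 11, 16]. A statistical query of tolerance $\delta$ returns $\mathbb E_Pg$ to within $\delta$, for a chosen function with $|g|\le1$.

**Proposition 1.** *For all $d\ge1$ and $b\ge2$ there is a graph of depth $d$ and size $s=O(4^bb^d)$ with the following property. If an algorithm learns every $P_{\mathbf w}$ to Hellinger error $1/10$, with probability $2/3$, from $q$ queries of tolerance $1/q$, then $q^3=\Omega(2^{b^{d+1}})$.*

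*Proof.* Place $b^d$ groups of $2^b$ bits at the leaves of a complete $b$-ary tree, and let $I$ select one bit from each group. For each internal tree node, create two sum nodes. They compute the uniform distribution on the bits below, conditioned on the selected bits having even or odd parity. Each mixes $2^{b-1}$ products, one for each suitable pattern of parities of the children. At the lowest level these are products of leaves, which are point masses on selected bits and uniform elsewhere. Thus $I$ affects only the parameters.

Mixing the top two nodes with weights $3/4$ and $1/4$ gives $P_I=2^{-n}(1+\chi_I/2)$, where $\chi_I$ is the parity character. These $2^{b^{d+1}}$ distributions have pairwise total variation distance $1/4$, so an output is correct for at most one of them.

Answer all queries according to the uniform distribution. By Parseval's identity, each answer is invalid for at most $q^2/4$ choices of $I$. Hence $q^3/4+1\ge\frac23\,2^{b^{d+1}}$. ∎

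For fixed $d$ this is $q=\exp(\Omega_d(\log^{d+1}s))$. For $b=2$ it is $q=2^{\Omega(s)}$ at logarithmic depth.

### 3.2 Sum Nodes: A Switching Lemma for Mixtures

A sum node turns log-likelihoods $\ell_v$ into $\log\sum_ve^{\ell_v}$. Our first lemma says that this operation increases the degree by a factor that is only polylogarithmic in the number of children. Call $\ell$ *$(t,L,\delta)$-regular* under $R$ if $\tau_t^R(\ell)\le\delta$ and $\|(|\ell|-L)_+\|_R\le\delta$.

**Lemma 1.** *Let $L$ be a sufficiently large integer, $k\le e^L$ and $t\ge1$. If $\ell_1,\dots,\ell_k$ are $(t,L,\delta)$-regular under a product distribution $R$, then $F=\varphi(\sum_ve^{\ell_v})$ satisfies*
$$\tau^R_{tL^{32}}(F)=O(\sqrt k\,\delta+e^{-L}).$$

*Proof.* By (3), changing the $\ell_v$ changes $F$ pointwise by at most the largest change. So, at a cost of $\sqrt k\delta$, we may clip them and assume $|\ell_v|\le L$ and $\tau^R_t(\ell_v)\le2\delta$. Put
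$$m=L^9,\qquad B=1024L^4m^2,\qquad N=\lceil4e^{10}Bm\rceil\le L^{32}.$$

*Step 1: passing to a cube.* Form a random cube of dimension $N$ in which, independently for each block, $\pi(a)$ equals each nonzero value with probability $1/(tN)$. If $|J|\le t$, then $\Pr[|I_J|>L]\le1/(L+1)!$. By (1),
$$\mathbb E\,\tau_L(\ell_v^\square)^2\le4\delta^2+L^2/(L+1)!.$$

*Step 2: smoothing.* Let $\rho_0=1-1/(4L^2)$. By Fact 2(a), every polynomial of degree at most $L$ satisfies $|p(1)|\le2\max_{[0,\rho_0]}|p|$. The Hahn–Banach theorem gives a signed measure $\sigma$ on $[0,\rho_0]$, of total variation at most 2, with $\int\rho^jd\sigma=1$ for $0\le j\le L$.

Identify cube functions with their multilinear extensions, and set $g_v(z)=\int\ell_v^\square(\rho z)\,d\sigma(\rho)$. Then $g_v(z)=u_v(\rho_0z)$ for a multilinear $u_v$ with $|u_v|\le2L$ on the cube. Moreover, $g_v$ is within $3\tau_L(\ell^\square_v)$ of $\ell_v^\square$ in $L^2$. With $S=\sum_ve^{g_v}$, we obtain
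$$\mathbb E\,(F^\square-\varphi(S))^2\le36k\delta^2+e^{-2L},\tag{4}$$
where the expectation is over the cube and a uniform point in it.

*Step 3: switching.* Write $z^{\oplus I}$ for $z$ with the coordinates in $I$ flipped, and define $\Delta_Jg(z)$ by $g(z^{\oplus I})=\sum_{J\subseteq I}\Delta_Jg(z)$. Then $|\Delta_Jg(z)|=2^{|J|}|\partial_Jg(z)|$. Parseval's identity for the product measure with mean $\rho_0z$ gives
$$\sum_J(1-\rho_0^2)^{|J|}\,\partial_Ju_v(\rho_0z)^2\le4L^2.$$
Therefore $\sum_{|J|=j}\Delta_Jg_v(z)^2\le4L^2(16L^2)^j$ at every $z$. Call a nonempty $J$ *large at $z$* if $|\Delta_Jg_v(z)|>(4m)^{-|J|}$. At any point, at most $B^j$ sets of size $j$ are large.

Choose a uniform point $z$ and a uniform set $A$ of $m$ coordinates. Let $\mathcal C$ be the subcube of points that agree with $z$ outside $A$. For each $v$, build a decision tree on $\mathcal C$ as follows. Let $z'$ be $z$ with the answers so far substituted. If some set of unqueried coordinates of $A$ is large at $z'$, query all of the first such set. Otherwise stop.

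A path with $j$ queries is a sequence of disjoint sets with their answers, each set large at the point determined by the earlier answers. Without reference to $A$, there are at most $2^j\cdot B^j\cdot2^j$ such sequences, counting sizes, sets and answers. Each lies inside $A$ with probability at most $(m/N)^j$. Hence all $k$ trees have depth at most $L$, except with probability $k\sum_{j>L}e^{-10j}\le e^{-9L}$. Assume that they do.

On a leaf we have $g_v=g_v(z')+q$, where $q=\sum_{J\neq\emptyset}q_J\prod_{i\in J}b_i$, the bits $b_i\in\{0,1\}$ indicate flips, and $|q_J|\le(4m)^{-|J|}$. The norm $\|q\|_*=\sum_J2^{|J|}|q_J|$ is submultiplicative, and $\|q\|_*\le(1+\frac1{2m})^m-1<1$. So $|q|<1$ and $\|e^q\|_*\le e$. Truncating $e^q$ at degree $2L$ therefore causes relative error at most $e^24^{-L}\le e^{-L}$.

We draw two conclusions on $\mathcal C$. First, each $e^{g_v}$ is within a factor $e$ of a decision tree $\Gamma_v$ of depth $L$ with values in $[e^{-2L},e^{2L}]$. Second, some polynomial $\hat S$ of degree $3L$ satisfies $|\hat S/S-1|\le e^{-L}$ everywhere.

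*Step 4: finding the scale of the sum.* Take independent standard exponential variables $E_{i,v}$ for $i\le3m$, and let $U=\min_i\max_v\Gamma_v/E_{i,v}$. At a fixed point, $(\sum_v\Gamma_v)/U$ is distributed as the maximum of $3m$ standard exponentials. It lies outside $[1,m]$ with probability at most $(1-1/e)^{3m}+3me^{-m}<2^{-m}$. We can thus fix the $E_{i,v}$ so that $U/3\le\hat S\le3mU$ on all of $\mathcal C$.

Only $O(L)$ of the bins $\{2^j\le U<2^{j+1}\}$ are nonempty. The indicator of each bin is a difference of two depth-three circuits of size $e^{O(L)}$. On bin $j$, the value $\hat S$ lies in $[\alpha,18m\alpha]$, where $\alpha=2^j/3$.

The ellipse that has these endpoints as foci and passes through $\alpha/2$ lies in the right half-plane, and $|\varphi|=O(L)$ inside it. By Fact 2(c), a polynomial $p_j$ of degree $O(L\sqrt m)$ is within $e^{-L}$ of $\varphi$ on the interval. By Fact 2(b), $|p_j(\hat S)|\le\exp(O(L^2\sqrt m))$ on all of $\mathcal C$.

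Now $\sum_j\mathbf 1_{\text{bin }j}\,p_j(\hat S)$ is uniformly within $3e^{-L}$ of $\varphi(S)$. By Fact 1, we can replace the indicators by polynomials of degree $O(L^4\sqrt m)$ at a total $L^2$ cost of $e^{-L}$. The result has degree $O(L^4\sqrt m)\le m/10$.

*Step 5: returning to $R$.* When Step 3 fails, we still have $|\varphi(S)|=O(L)$. Together with (4), this gives
$$\mathbb E\,\tau_{m/10}(F^\square|_{\mathcal C})^2=O(k\delta^2+e^{-2L}).$$
The restriction $F^\square|_{\mathcal C}$ is itself distributed as a random cube of dimension $m$, in which each nonzero value of $\pi(a)$ has probability $1/(tN)$. If $|J|>tN$, then $\mathbb E|I_J|\ge(1-1/e)m/2$, so $\Pr[|I_J|>m/10]\ge1/5$. The lemma follows from (1). ∎

**Remark.** The count in Step 3 is in the spirit of the encoding proofs of Håstad's switching lemma [9]. Step 4 uses the Gumbel-max trick for approximate counting in constant depth, as in Stockmeyer's work [22]. Xue et al. [25] proved a weighted switching lemma for products of factors that have bounded width and a gap in their values. In Lemma 1, each $\ell_v$ may depend on all blocks and needs no gap.

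### 3.3 Product Nodes: Likelihood Ratios Have Low Degree

A product node adds log-likelihoods, which preserves degree but might destroy boundedness. When the factors are independent, it does not.

**Lemma 2.** *Let $L$ be sufficiently large and $0\le c\le e^L$. Let $\mu$ be a product distribution, and let $A_b$ be at most $e^L$ nonnegative functions that are independent under $\mu$, with $\mathbb EA_b\le1$. If $\tau^\mu_t(\log(1+e^{5L}A_b))\le e^{-5L}$ for all $b$, then*
$$\tau^\mu_{tL^{65}}\Big(\varphi\big(c\textstyle\prod_bA_b\big)\Big)\le e^{-L}.$$

*Proof.* If $\sqrt c\prod_b\mathbb E\sqrt{A_b}\le e^{-3L}$, then by (3) the function is within $e^{-L}$ of a constant. Otherwise $c\ge e^{-6L}$, and the numbers $a_b=1-\mathbb E\sqrt{A_b}$ sum to at most $4L$.

Put $\theta=e^{-5L}$, $Y_b=\theta+A_b$ and $\ell=\log c+\sum_b\log Y_b$. By independence, $\mathbb E[\prod_b Y_b-\prod_b A_b]\le2e^L\theta$. So by (3), replacing our function with $\varphi(e^\ell)$ costs at most $2e^{-3L}$ in squared norm. Also $\tau_t^\mu(\ell)\le e^{-4L}$.

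It remains to bound $|\ell|$. For the upper tail we have $\mathbb E\prod_bY_b\le2$. For the lower tail, let $\alpha=1/(5L)$. There is an absolute constant $C$ such that
$$y^{-\alpha}\le1-\alpha(y-1)+C(\sqrt y-1)^2\qquad(y\ge\theta).$$
On $[1/2,2]$ this is Taylor's theorem, and elsewhere it follows from $y^{-\alpha}\le e$. Since $1-\mathbb EY_b\le2a_b$ and $\mathbb E(\sqrt{Y_b}-1)^2\le\theta+2a_b$, we get $\mathbb E\prod_bY_b^{-\alpha}\le e^{O(L)}$.

By Markov's inequality, $\Pr[|\ell|>\lambda]\le\exp(O(L)-\lambda/(5L))$. Hence $\ell$ is $(t,O(L^2),e^{-4L})$-regular, and Lemma 1 with $k=1$ completes the proof. ∎

In a general DAG, the children of a product node can cut across the blocks of $R$, and then independence fails. The next lemma will restore it. The same lemma later supplies the anchors. Order the blocks, and write $M_a(\cdot\mid x_{<a})$ for the conditional law of block $a$ under $M$.

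**Lemma 3.** *Let $R=\bigotimes_aR_a$, and let $M$ and $\nu$ be distributions with $\sum_x\nu^2/R\le e^r$ and $\sum_x\nu^2/M\le e^r$. Then*
$$\mathbb E_{x\sim\nu}\sum_aH\big(R_a,M_a(\cdot\mid x_{<a})\big)^2\le4r.$$

*Proof.* Jensen's inequality gives $\mathrm{KL}(\nu\|R)\le r$ and $\mathrm{KL}(\nu\|M)\le r$. By the chain rule and $H^2\le\mathrm{KL}$, the conditionals $\nu_a(\cdot\mid x_{<a})$ have expected total squared distance at most $r$ from the $R_a$, and likewise from the $M_a(\cdot\mid x_{<a})$. Apply the triangle inequality. ∎

**Theorem 1.** *There is a constant $C$ such that the following holds for all integers $L\ge C\log s$. Let $f\in\mathcal F_d$ with $\|f\|_1\le e^L$, and let $R$ be any product distribution over any partition of its variables. Then $\tau^R_t(\varphi(f/R))\le e^{-L}$ for $t=t_d(L)=L^{O(d^2)}$.*

*Proof.* We use induction on $d$. A function of one variable has degree at most one, which covers $d=0$. Write $F=\varphi(f/R)$. Since $\mathbb E_R[f/R]\le e^L$, we have $\mathbb E_RF^4=O(L^4)$.

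**Product root.** Let $f=\|f\|_1Q$, where $Q=\bigotimes_bQ_b$ and the $Q_b\in\mathcal F_{d-1}$ are distributions. If $\langle\sqrt f,\sqrt R\rangle\le e^{-3L}$, then $F$ is within $e^{-L}$ of a constant by (3). So assume $\langle\sqrt Q,\sqrt R\rangle\ge e^{-4L}$.

*A measure that respects both partitions.* Apply Lemma 3 with $M=Q$ and $\nu\propto\sqrt{QR}$. It gives a point $x^0$ for which $\mu_a=Q_a(\cdot\mid x^0_{<a})$ and $H_a=H(R_a,\mu_a)$ satisfy $\sum_aH_a^2=O(L)$. Conditioning preserves the independence of the factors of $Q$. Therefore $\mu=\bigotimes_a\mu_a$ is a product over all intersections of a block $a$ with a scope $b$.

Call a value of block $a$ *rare* if $R_a>4\mu_a$ there. At a rare value, $(\sqrt{R_a}-\sqrt{\mu_a})^2\ge\max(R_a/4,\mu_a)$. Let $\rho_a$ equal $R_a/\mu_a$ on values that are not rare, and zero otherwise. Then $\mu_a(\rho_a-1)^2\le9(\sqrt{R_a}-\sqrt{\mu_a})^2$ everywhere. Hence
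$$R_a(\text{rare})\le4H_a^2,\qquad\mathbb E_{\mu_a}\rho_a^2\le1+9H_a^2.\tag{5}$$

*Fixing some blocks.* Let $\theta=e^{-K}$ with $K=\lceil C'L\log s\rceil$, where $C'$ is chosen below. Fix a set $J$ of blocks. Write points as $(\omega,z)$ with $\omega$ on $J$, and use the subscript $-J$ for the other blocks. For $\omega$ in the support of $R_J$ and $z$ in that of $\mu_{-J}$, we have $f/R=A/B$, where
$$A=\frac{f(\omega,z)}{R_J(\omega)\mu_{-J}(z)},\qquad B=\frac{R_{-J}(z)}{\mu_{-J}(z)}.$$
Let $c_\omega=\sum_zf(\omega,z)/R_J(\omega)$. Define
$$F_{J,\omega}(z)=\varphi\Big(\frac{\theta+A}{\theta+B}\Big)\ \text{ if }c_\omega\le1/\theta,\qquad F_{J,\omega}=0\ \text{ otherwise.}$$

In the first case $A=c_\omega\prod_bA_b$, where $A_b$ is the conditional distribution $Q_b(\cdot\mid\omega)\in\mathcal F_{d-1}$ divided by the corresponding marginal of $\mu$. The $A_b$ are independent under $\mu$. By the induction hypothesis with parameter $10K$, Lemma 2 applies to $\log(1+A/\theta)$ with parameter $2K$. It also applies to $\log(1+B/\theta)$, whose factors each depend on one block.

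Both logarithms are nonnegative, and their exponentials have mean at most $2\theta^{-2}$. So their difference is $(t_{d-1}(10K)(2K)^{65},O(K),2\theta^2)$-regular. Lemma 1 now gives
$$\tau^{\mu_{-J}}_{t'}(F_{J,\omega})=O(\theta^2),\qquad t'=K^{100}\,t_{d-1}(10K).\tag{6}$$

Next we compare $F_{J,\omega}$ with $F$. If $c_\omega\le1/\theta$, then $|F-F_{J,\omega}|\le\log(1+2\theta/B)\le\sqrt{2\theta/B}$. The expectation of $1/B$ under $R$, restricted to the support of $\mu_{-J}$, is at most one. Also $\Pr_R[c_\omega>1/\theta]\le e^L\theta$. Using the fourth moment of $F$ on this last event, we get
$$\mathbb E_R\big[(F-F_{J,\omega})^2\,\mathbf 1\{\mu_{-J}(z)>0\}\big]\le e^{O(L)}\sqrt\theta.\tag{7}$$

*Changing the measure.* Form the full cube from $x,y\sim R$. Let $\mathcal E_J$ be the event that $J$ is exactly the set of blocks where $x_a$ or $y_a$ is rare. By (5) and a Chernoff bound, this set has size at most some $j_0=O(L)$, except with probability $e^{-8L}$.

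Let $Z=\tau_{t'+j_0}(F^\square)$ and $|J|\le j_0$. Any function of the coordinates $\beta_J$ has degree at most $j_0$. So on $\mathcal E_J$,
$$Z\le\big(\mathbb E_{\beta_J}\tau_{t'}(F_{J,\omega}^\square)^2\big)^{1/2}+\big(\mathbb E_\beta(F-F_{J,\omega})^2\big)^{1/2},$$
where $(\omega,z)$ is the hybrid point selected by $\beta$.

On $\mathcal E_J$, the law of $(x_{-J},y_{-J})$ has density at most $\prod_{a\notin J}\rho_a(x_a)\rho_a(y_a)$ with respect to $\mu_{-J}\otimes\mu_{-J}$. By Cauchy–Schwarz, (5), (2) and (6), the first term contributes at most $e^{O(L)}\theta^2$ to $\mathbb E[Z\mathbf 1_{\mathcal E_J}]$. Each hybrid point has law $R$, and on $\mathcal E_J$ it satisfies $\mu_{-J}(z)>0$. So by (7) the second term contributes at most $e^{O(L)}\theta^{1/4}$. Summing over $J$ and taking $C'$ large,
$$\mathbb EZ\le(s+1)^{j_0}e^{O(L)}\theta^{1/4}+O(Le^{-4L})=O(Le^{-4L}).$$
Hölder's inequality gives $\mathbb EZ^2\le(\mathbb EZ)^{2/3}(\mathbb EZ^4)^{1/3}\le e^{-2L}/2$. By (2), $\tau^R_{2(t'+j_0)}(F)\le e^{-L}$.

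**Sum root.** Collapse consecutive sum nodes, so that $f=\sum_vf_v$ is a sum of at most $s$ members of $\mathcal F_d$ with product roots. Let $\ell_v=\log(e^{-3L}+f_v/R)$. The product case with parameter $4L$ bounds its tail by $e^{-4L}$ at some degree $t''$. Since $\ell_v\ge-3L$ and $\mathbb Ee^{\ell_v}\le2e^L$, it is $(t'',10L,e^{-4L})$-regular. Also $|F-\varphi(\sum_ve^{\ell_v})|\le se^{-3L}$. By Lemma 1, the tail of $F$ at degree $t''(10L)^{32}$ is at most $e^{-L}$.

Altogether $t_d(L)\le(L\log s)^{O(1)}\,t_{d-1}(O(L\log s))$. As $\log s\le L$, this gives $t_d(L)=L^{O(d^2)}$. ∎

### 3.4 From Moment Matching to Anchors

We now turn to the algorithm. It works with square roots of densities, so its candidates are nonnegative everywhere. This is why the following fitting step tolerates arbitrary data.

**Lemma 4** (Fit). *Let $V$ be a function space with an orthonormal basis $e(x)\in\mathbb R^D$ that we can evaluate, and let $0<\xi\le1$. From samples of any $P$, in time $\mathrm{poly}(D,1/\xi,\log(1/\delta))$ and with probability $1-\delta$, we can find a distribution $M(x)=e(x)^\top Be(x)$ with $B\succ0$ such that*
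$$\sum_xP(x)\frac{\Psi(x)^2}{M(x)}\le1+\xi\quad\text{for every unit vector }\Psi\in V.\tag{8}$$
*Points with $e(x)=0$ are omitted from the sum.*

*Proof.* Put $\zeta=\xi/6$ and $u=e/|e|$. On the matrices with $\operatorname{tr}B=1$ and $B\succeq\zeta I/D$, consider the function $\mathbb E_P\log(u^\top Bu)$, with omitted points contributing zero. Its values lie in $[\log(\zeta/D),0]$. Its gradient is the moment matrix $A=\mathbb E_P[uu^\top/u^\top Bu]$, and $\operatorname{tr}(AB)\le1$.

Estimate $A$ to within $\zeta$ in operator norm from fresh samples. This takes polynomially many, because the summands are bounded by $D/\zeta$. If the top eigenvalue of the estimate is at most $1+4\zeta$, then $A\preceq(1+5\zeta)I$, which implies (8).

Otherwise we have a unit vector $c$ with $c^\top Ac\ge1+3\zeta$. Along the segment from $B$ to $(1-\zeta)cc^\top+\zeta I/D$, the initial derivative is at least $\zeta$ and the second derivative is at least $-(D/\zeta)^2$. A step of size $\zeta^3/D^2$ gains $\zeta^4/(2D^2)$, so polynomially many steps suffice. ∎

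Suppose each block $a$ has a function space $W_a$. An *anchor* is a tuple $\psi=(\psi_a)$ of unit vectors $\psi_a\in W_a$. Given $M$ and a point $x$, define the anchor $\psi^x$ by letting $\psi_a^x$ be a unit vector of $W_a$ whose distance to $\sqrt{M_a(\cdot\mid x_{<a})}$ is within $1/s$ of the minimum. If the conditional is undefined, choose any unit vector.

**Lemma 5.** *Let $R=\bigotimes_aR_a$ have at most $s$ blocks, with $\langle\sqrt P,\sqrt R\rangle\ge\gamma$ and $\mathrm{dist}(\sqrt{R_a},W_a)\le1/s$ for all $a$. Suppose $\mathrm{dist}(\sqrt R,V)\le\gamma/4$ and $M$ satisfies (8). Then with probability at least $\gamma^2/16$ over $x\sim P$,*
$$\sum_a\|\psi_a^x-\sqrt{R_a}\|^2=O(\log(2/\gamma)).$$

*Proof.* Take a unit vector $\Psi\in V$ within $\gamma/2$ of $\sqrt R$. The function $\sqrt P\min(\sqrt R,|\Psi|)$ has total mass at least $\gamma/2$. Let $\nu$ be its normalization. Then $\sum\nu^2/R$ and $\sum\nu^2/P$ are at most $4/\gamma^2$, and (8) gives $\sum\nu^2/M\le8/\gamma^2$.

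By Lemma 3, the event $\sum_aH(R_a,M_a(\cdot\mid x_{<a}))^2\le8\log(8/\gamma^2)$ has probability at least $1/2$ under $\nu$. By Cauchy–Schwarz, it has probability at least $\gamma^2/16$ under $P$. Finally, $\|\psi^x_a-\sqrt{R_a}\|\le2H(R_a,M_a(\cdot\mid x_{<a}))+3/s$. ∎

An anchor is only a rough approximation, but low-degree corrections make it accurate. For unit vectors $\psi=(\psi_a)$, let $\mathcal D_T(\psi)$ be the span of the tensor products that equal $\psi_a$ in all but at most $T$ blocks.

**Lemma 6.** *Let $\psi$ and $r$ be tuples of unit vectors with $\sum_a\|\psi_a-r_a\|^2\le\kappa$. Every $\Psi\in\mathcal D_t(r)$ satisfies*
$$\mathrm{dist}(\Psi,\mathcal D_T(\psi))^2\le2^{-T}3^te^{2\kappa}\|\Psi\|^2.$$

*Proof.* Splitting a vector into its components along and orthogonal to $r_a$ shows that
$$I-\psi_a\psi_a^\top\preceq2\|\psi_a-r_a\|^2I+2(I-r_ar_a^\top).$$
Hence $2I-\psi_a\psi_a^\top\preceq(1+2\|\psi_a-r_a\|^2)(3I-2r_ar_a^\top)$. Take the tensor product over $a$. The left side is positive, preserves $\mathcal D_T(\psi)$, and is at least $2^T$ on its orthogonal complement. The right side is at most $e^{2\kappa}3^t$ on $\mathcal D_t(r)$. ∎

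For an anchor $\psi$, put $\mathcal B_T(\psi)=\mathcal D_T(\psi)\cap\bigotimes_aW_a$. Its dimension is at most $((s+1)\max_a\dim W_a)^T$. Since $\psi_a\in W_a$, the projections onto the two intersected spaces commute, and therefore
$$\mathrm{dist}(\Psi,\mathcal B_T(\psi))\le\mathrm{dist}(\Psi,\mathcal D_T(\psi))+\mathrm{dist}\big(\Psi,\textstyle\bigotimes_aW_a\big).\tag{9}$$

**Remark.** Condition (8) is the first-order condition for maximum likelihood over a convex family [13]. In matrix form it is the condition behind Tyler's estimator [24] and Forster's transform [8]. Lemma 3 is related to the use of conditioning in correlation rounding [4]. In the next subsection we keep a list of product states while sweeping through the blocks. That strategy, and the use of low-weight subspaces around product states, come from the quantum tomography algorithm of Bakshi et al. [3].

### 3.5 Dynamic Programming: from Exponential to Quasi-Polynomial

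Given $0<\varepsilon\le1/2$ and $d\ge1$, set
$$\gamma=\frac{\varepsilon^2}{100s},\qquad\eta_h=\frac{\gamma}{100s}(100s^2)^{h-d},\qquad\eta=\eta_0,\qquad K_h=\eta^{-4(d-h)}.$$
For a large constant $C$, let $L=\lceil Cd\log(1/\eta)\rceil$, $t=t_d(L)$ and $T=2t+\lceil CL\rceil$. The operation $\mathrm{Merge}(V_1,V_2,\dots)$ returns a subspace of $V_1+V_2+\cdots$ that is within $\eta$ of every unit vector of every $V_i$. We use it in place of the exact sum only to keep coefficients bounded.

> **Algorithm 1: Subspace Propagation**
>
> **Input:** a graph, an accuracy $\varepsilon$, and samples from $P$.
>
> 1. Visit the nodes $v$ from the bottom up.
>    - If $v$ has one variable, let $W_v$ consist of all functions of that variable.
>    - Otherwise, if $v$ is a sum node, let $W_v$ be the Merge of the spaces of the product nodes reached from $v$ through sum nodes only.
>    - Otherwise, let $W_1,\dots,W_k$ be the spaces of its children, and let $U_0=\mathbb R$. For $j=1,\dots,k$, restrict the samples to the first $j$ child scopes and do the following.
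>      - (a) Run Fit on $U_{j-1}\otimes W_j$ with $\xi=1$.
>      - (b) Draw $\lceil C\gamma^{-2}\log(s/\varepsilon)\rceil$ fresh points $x$, and compute their anchors $\psi^x$ from the fitted distribution.
>      - (c) Let $U_j$ be the Merge of the spaces $\mathcal B_T(\psi^x)$.
>
>      Set $W_v=U_k$.
> 2. Return the distribution $M$ given by Fit on $W_{\mathrm{root}}$ with $\xi=\varepsilon^2/4$.

**Theorem 2.** *Let a complete and decomposable graph of size at most $s$ and depth $d$ be given. Let $P$ be any distribution, and let $\mathrm{OPT}=\min_{\mathbf w}H(P,P_{\mathbf w})$. With probability at least $1-\varepsilon^2$, Algorithm 1 returns $M$ with*
$$H(P,M)\le2\,\mathrm{OPT}+\varepsilon.$$
*It runs in time $\exp((d\log(s/\varepsilon))^{O(d^3)})$. Within the same expected time, $M$ can be evaluated and sampled up to a factor $1\pm\varepsilon$.*

*Proof.* We may assume $\mathrm{OPT}\le1/\sqrt2$, since $H\le\sqrt2$ always.

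**Pruning.** We first modify the optimal parameters, for the analysis only. Call a node *live* if some path from the root reaches it with positive weights. Call it *visible* if $R_v$ has affinity at least $\gamma$ with the marginal of $P$ on its scope.

Suppose a live node $v$ is not visible. By decomposability, $R_{\mathrm{root}}=p\,R_v\otimes R'+(1-p)R''$, where $R''$ results from setting the value of $v$ to zero and renormalizing the weights. In $R''$, the node $v$ is no longer live and no new node is live. Subadditivity of the square root and monotonicity of affinity give
$$\langle\sqrt P,\sqrt{R_{\mathrm{root}}}\rangle\le\gamma+\langle\sqrt P,\sqrt{R''}\rangle.$$
We repeat this at most $s$ times. The affinity stays at least $3/4-s\gamma>\gamma$, so $p<1$ at each step. We end with parameters for which every live node is visible and $H(P,R_{\mathrm{root}})\le\mathrm{OPT}+\sqrt{2s\gamma}$. Fix these parameters.

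**The invariant.** We prove the following for every live node $v$ of height $h$, where $R_v/\sqrt f$ is taken to be zero when $R_v=0$:
$$\mathrm{dist}\big(R_v/\sqrt f,\ W_v\big)\le\eta_h\quad\text{for all }f\in\mathcal F_d\text{ on the scope of }v\text{ with }f\ge R_v\text{ and }\|f\|_1\le K_h.\tag{10}$$
All of these vectors have norm at most one. The choice $f=R_v$ gives $\sqrt{R_v}$, and the other choices are what allow the induction to pass through sum nodes. For product nodes we prove a stronger statement, with mass bound $K_h\eta^{-2}$ and error $7s\eta_{h-1}$. Nodes with one variable have error zero.

**Sum nodes.** Write $R_v=\sum_cw_cR_c$, over the product nodes reached through sum nodes. Then
$$\frac{R_v}{\sqrt f}=\sum_{c:\,w_c>0}\sqrt{w_c}\,\frac{R_c}{\sqrt{f/w_c}},\qquad f/w_c\ge R_c.$$
A term with $w_c<\eta^2$ has norm at most $\eta$. For every other term, $\|f/w_c\|_1\le K_h\eta^{-2}$, so the term is within $7s\eta_{h-1}+\eta$ of $W_v$. The total error is at most $8s^2\eta_{h-1}\le\eta_h$.

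**Product nodes.** Let $R=R_v=\bigotimes_{a\le k}R_a$. Each prefix $R_{\le j}$ has affinity at least $\gamma$ with the corresponding marginal of $P$. By (10), each $\sqrt{R_a}$ is within $\eta_d$ of $W_a$.

We show by induction on $j$ that $\sqrt{R_{\le j}}$ is within $\gamma/10$ of $U_j$. If this holds for $j-1$, then $\sqrt{R_{\le j}}$ is within $\gamma/4$ of $U_{j-1}\otimes W_j$. By Lemmas 4 and 5, except with probability $\varepsilon^2/(10s)$, some anchor $\psi$ drawn in round $j$ satisfies
$$\sum_{a\le j}\|\psi_a-\sqrt{R_a}\|^2=O(\log(2/\gamma)).$$
By Lemma 6 and the choice of $T$, every vector of norm at most one in $\mathcal D_t((\sqrt{R_a})_{a\le j})$ is then within $\eta$ of $\mathcal D_T(\psi)$. So (9) gives $\mathrm{dist}(\sqrt{R_{\le j}},U_j)\le2\eta+s\eta_d\le\gamma/10$. This bound does not involve the error of the previous round, so errors do not accumulate.

Let $\psi$ be the good anchor of the last round, and let $\Psi=R/\sqrt f$ with $f\ge R$ and $\|f\|_1\le K_h\eta^{-2}$. We bound the two terms of (9).

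For the first term, write $\Psi=F\sqrt R$ with $F=(f/R)^{-1/2}$. Since $f/R\ge1$, the function $F$ is uniformly within $\eta$ of $\eta^{-1/2}(1+f/(\eta R))^{-1/2}$. Also $\|f/\eta\|_1\le\eta^{-4d}\le e^L$. Theorem 1 therefore gives $\tau_t^R(F)\le2\eta$. Multiplication by $\sqrt R$ is an isometry from $L^2(R)$ that maps functions of degree at most $t$ into $\mathcal D_t((\sqrt{R_a})_a)$. Hence $\mathrm{dist}(\Psi,\mathcal D_T(\psi))\le3\eta$.

For the second term, fix a block $a$ and the values $x_{-a}$ of the other blocks. Then
$$\Psi(\cdot,x_{-a})=\sqrt{R_{-a}(x_{-a})}\ \frac{R_a}{\sqrt{f'}},\qquad f'=\frac{f(\cdot,x_{-a})}{R_{-a}(x_{-a})}.$$
Here $f'\in\mathcal F_d$ and $f'\ge R_a$. Under $R_{-a}$, the mean of $\|f'\|_1$ is at most $K_h\eta^{-2}$. So $\|f'\|_1\le K_{h-1}$ except with probability $\eta^2$. By (10) for the child, projecting block $a$ onto $W_a$ moves $\Psi$ by at most $(\eta_{h-1}^2+\eta^2)^{1/2}\le2\eta_{h-1}$. Summing over $a$ gives $\mathrm{dist}(\Psi,\bigotimes_aW_a)\le2s\eta_{h-1}$.

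Including the Merge, the error is at most $4\eta+2s\eta_{h-1}\le7s\eta_{h-1}$. This proves (10). There are at most $s$ rounds in the whole network, so they all succeed except with probability $\varepsilon^2/10$.

**The output.** By (10), some unit vector $\Psi\in W_{\mathrm{root}}$ is within $2\eta_d$ of $\sqrt{R_{\mathrm{root}}}$. The distribution $\hat R=\Psi^2$ therefore satisfies $H(P,\hat R)\le\mathrm{OPT}+\varepsilon/4$. Put $G=\sqrt{P\hat R}$. By (8),
$$\|\sqrt G-\sqrt M\|^2\le\sum_x\frac{(G-M)^2}{M}\le2+\xi-2\sum_xG=H(P,\hat R)^2+\xi.$$
Pointwise, $\sqrt G$ lies between $\sqrt P$ and $\sqrt{\hat R}$, so $\|\sqrt P-\sqrt G\|\le H(P,\hat R)$. Thus $H(P,M)\le2H(P,\hat R)+\sqrt\xi\le2\,\mathrm{OPT}+\varepsilon$.

**Running time.** Each unit of height multiplies our bound on the logarithm of the dimensions by $O(T)$, and $T=(d\log(s/\varepsilon))^{O(d^2)}$. So all dimensions, as well as $s/\eta$, are at most
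$$D=\exp\big((d\log(s/\varepsilon))^{O(d^3)}\big).$$
It remains to compute with these spaces. For each $W_v$ we keep a basis whose Gram matrix is within $\zeta_v$ of the identity. We can evaluate each basis function $e$, and we can sample from a density within a factor $1\pm\zeta_v$ of $e^2$. Four operations are needed.

- *Inner products.* For an evaluable $g$ of norm $O(1)$, the average of $g/e$ over samples from $e^2$ estimates $\langle g,e\rangle$ with variance $O(1)$ per sample and bias $O(\zeta_v)$. This gives the Gram matrices at sum nodes and the coordinates of anchors.
- *Marginals.* At a product node, every function is stored as a combination of $\mathrm{poly}(D)$ tensor products of unit vectors from the children's spaces. The space $U_j$ is rebuilt from anchors, so it does not refer to $U_{j-1}$. We sum out blocks by treating the children's bases as orthonormal. Fitted distributions are positive quadratic forms, so this changes norms and marginals by a factor $1\pm O(s\max_a\zeta_a)$.
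- *Merge.* Form the Gram matrix of the union of the bases of the $V_i$, and keep the eigenvectors with eigenvalue at least $\eta^2/4$. A unit vector of $V_i$ loses at most $\eta$. The new basis functions have coefficient vectors of norm $O(1/\eta)$.
- *Sampling.* Squares of tensor products are sampled block by block. For a unit vector $e=\sum_jc_jg_j$ with unit $g_j$, use rejection sampling with the envelope $e^2\le\|c\|_1\sum_j|c_j|g_j^2$. The expected number of trials is $O(\|c\|_1^2)$.

Each level multiplies both the cost of these operations and the numerical errors by $\mathrm{poly}(D)$. The analysis uses only the guarantees of Fit, Merge and the anchors, each of which has slack at least $1/\mathrm{poly}(D)$. So accuracy $D^{-O(d)}$ suffices in all estimates, with total failure probability at most $\varepsilon^2/2$. The total time is $D^{O(d)}$. ∎

## 4 Applications in Bayesian Online Learning

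Algorithm 1 uses each observation once, either in a moment estimate or to produce an anchor. It is therefore an online method in the same sense as Bayesian moment matching. Like assumed density filtering, it alternates between enlarging a model and projecting back onto a small family. The difference is that its family is a linear space learned from the data.

After $N$ observations, the exact posterior over the weights is a mixture whose number of components is exponential in $N$ [26]. Once the stream is long enough, its predictions can still be approximated.

**Corollary 1.** *Draw $\mathbf w$ from any prior on the parameters of a graph of size at most $s$ and depth $d$. Then draw $N$ observations from $P_{\mathbf w}$, where $N$ is at least the quasi-polynomial bound of Theorem 2. Let $\bar P$ be the exact posterior predictive distribution. Without knowing the prior, Algorithm 1 returns $M$ with $\mathbb E\,H(\bar P,M)^2\le3\varepsilon^2$.*

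*Proof.* Here $\mathrm{OPT}=0$, so Theorem 2 gives $\mathbb EH(P_{\mathbf w},M)^2\le\varepsilon^2+2\varepsilon^2$. Given the data, $M$ is independent of $\mathbf w$, and $\bar P$ is the conditional mean of $P_{\mathbf w}$. The claim follows because $H^2$ is convex in each argument. ∎

The guarantee also survives a corrupted source. If $P$ is within total variation distance $\rho$ of some $P_{\mathbf w}$, then $\mathrm{OPT}\le\sqrt{2\rho}$, and so $H(P_{\mathbf w},M)\le3\sqrt{2\rho}+\varepsilon$. This bound does not depend on the size of the network.

## 5 Conclusion

We have shown that SPNs of any constant depth, on any given DAG, can be learned agnostically in quasi-polynomial time. For statistical query algorithms, quasi-polynomial time is necessary and its exponent must grow with the depth. Our approach is to learn subspaces that contain the square roots of the node distributions, which avoids identifying any parameter.

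Three questions remain open. The first is to close the gap between the exponents $d+1$ and $O(d^3)$. The second is whether the output can be an SPN with nonnegative weights. The third is to remove the assumption that the graph is given. Theorem 1 already holds for arbitrary graphs and partitions, and may be useful for that purpose.
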